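# Linear Bandits with Rare Policy Switches and the Value of Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $d$-dimensional linear contextual bandits, near-optimal regret takes roughly $d\log T$ policy switches for adversarial contexts and $O(\log\log T)$ for i.i.d. contexts. The known hard instance writes the hidden vector into its future contexts. We ask what happens when the contexts are adversarial but can be seen coming. Suppose there are $K$ arms, and the learner has a forecast that underestimates the overall context frequencies by at most a factor $\Gamma$. We show that the number of switches needed for $\widetilde O(\sqrt{dT})$ regret is
$$d\cdot\min\Big\{\sqrt{\log T}+\log(K\Gamma),\ \frac{\log T}{\log\log T}\Big\}.$$
This is tight up to a constant when $d\le\operatorname{polylog}T$, and up to $O(\log\log d)$ for all $d\le T^{1/3}$. In particular, for two arms, moderate $d$ and a known context sequence, the answer is $\Theta(d\sqrt{\log T})$. A random preview of $2^{\Theta(\sqrt{\log T})}$ contexts is necessary and sufficient to attain this rate.

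## 1 Introduction

Changing a deployed policy is often much more expensive than collecting another observation. Ruan, Yang and Zhou [RYZ21] studied how often a linear contextual bandit must do so. They showed that $O(\log\log T)$ changes suffice for i.i.d. contexts, while adversarial contexts force $\Omega(d\log T/\log(d\log T))$.

An adversarial sequence differs from an i.i.d. one in two ways: it is nonstationary, and it is unpredictable. Many applications have only the first difficulty. A trial may enroll its whole cohort before treating anyone, and a platform may know its users but not their order of arrival. This suggests the following question.

> *How many policy switches are needed when the contexts are arbitrary, but the learner can see them coming?*

**Why the Known Bounds Do Not Answer It.** In the hard instance of [RYZ21], stage $j$ asks for the $j$-th digit of the hidden vector, using a context built from the first $j-1$ digits. A learner who reads the last context in advance knows the best arm in every stage but the last, so the lower bound disappears. On the other hand, the $O(\log\log T)$ algorithms rely on early rewards being informative about later contexts. This fails for an arbitrary sequence, known or not.

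**Forms of Foresight.** The strongest form we consider is knowledge of the whole sequence. A weaker one is a *$\Gamma$-forecast*, a distribution $\mu$ such that the time-averaged context distribution is at most $\Gamma\mu$. A forecast says nothing about the order of arrival. We also consider a random *preview* of the sequence, and a *catalog* of the possible feature vectors.

### 1.1 Our Contributions

**(C1)** (Informal version of Theorem 2.) With a $\Gamma$-forecast, $O(Jd(\sqrt{\log T}+\log(K\Gamma)))$ switches suffice for regret $O(\sqrt{dT}\log^3T)$. Here $J\le2+\log\log d$, and $J=O(1)$ when $d\le\operatorname{polylog}T$. The algorithm needs only samples from the forecast.

**(C2)** (Informal version of Theorem 3(a)–(c).) Each of the three terms is necessary, until it reaches $\log T/\log\log T$. The terms $\sqrt{\log T}$ and $\log K$ are necessary even when the whole sequence is known. Thus knowing the order saves at most a factor $O(J)$, and with many arms foresight does not help.

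**(C3)** (Corollaries 1 and 2.) The same algorithm and constructions determine the value of a preview and of a catalog.

*Table 1. Switches needed for $\widetilde O(\sqrt{dT})$ regret when $d\le\operatorname{polylog}T$. The last four entries are capped by the first.*

| Known in advance | Switches | Source |
|---|---|---|
| Nothing | $\Theta(d\log T/\log\log T)$ | [APS11, RYZ21] |
| The contexts are i.i.d. | $O(\log\log T)$ | [RYZ21] |
| The sequence, or only its frequencies | $\Theta(d(\sqrt{\log T}+\log K))$ | (C1), (C2) |
| A $\Gamma$-forecast | $\Theta(d(\sqrt{\log T}+\log (K\Gamma)))$ | (C1), (C2) |
| A preview of size $n\ge(d\log T)^3$, with $K=2$ | $\Theta(d(\sqrt{\log T}+\log T/\log n))$ | (C3) |
| A catalog of $N\ge d^2\log T$ vectors | $\Theta(d\log N)$ | (C3) |

To our knowledge, no $o(d\log T/\log\log T)$ upper bound was available for arbitrary known sequences, even with $d=K=2$.

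We do not close the factor $J$ for large $d$. Our algorithm is also not polynomial in $d$, since it keeps $2^{O(d(\sqrt{\log T}+\log (K\Gamma)))}$ experts.

### 1.2 Additional Related Works

For i.i.d. contexts, the batch results of [RYZ21] were improved in [ZJZ21, HYF23, YO26]. The context-aware model of [ZJZ21] reveals the contexts of a batch in advance, but they are still i.i.d.

Known instance sequences are the subject of transductive online learning [BKM97], including its bandit version [SKS16]. Chase et al. [CHMS25] showed that for specially constructed classes, transduction reduces the mistake bound to its square root. The square root here has a different cause, since thresholds force $\Omega(\log T)$ mistakes even on a known sequence.

Our proofs use several existing ideas:

- Determinant-triggered updates come from [APS11].
- Splitting data into layers to keep independence comes from [Aue02, CLRS11]. Starting the layers with a self-normalized estimator is due to [RYZ21], and doubly exponential schedules appear in [CDS13].
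- Covering a class with respect to a dominating measure is standard in smoothed online learning [HRS20].
- Our predictor is a variant of weighted majority [LW94].
- Our exploration rule modifies the log-determinant barrier of [FGMZ20], which extends inverse-gap weighting [AL99].
- Our first lower-bound family adapts the digit construction of [RYZ21].

## 2 Technical Overview

**Where the Square Root Comes From.** We can afford regret about $\eta=\sqrt{d/T}$ per step. Suppose we refresh our estimates only when a determinant has grown by a factor $R$. This takes about $d\log T/\log R$ switches, and lets us discard all arms whose gap exceeds about $R\eta$.

We may then be wrong on a $1/R$ fraction of the contexts. At this resolution, the forecast lets us replace the continuum of hidden vectors by roughly $(K\Gamma R)^{O(d)}$ experts. A voting rule follows the best expert with about $d\log(K\Gamma R)$ updates. The two counts balance at $\log R=\sqrt{\log T}$.

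**Exploring with a Frozen Policy.** The vote learns only when a prediction is refuted. A fixed policy must therefore keep collecting evidence, whichever contexts arrive. We use a log-determinant design regularized by an old information matrix. This matrix may be out of date by a factor $T$ in determinant at only an *additive* cost of $\ln T$, so it needs just $d$ refreshes.

**The Lower Bounds.** To hide the first $j-1$ digits, stage $j$ asks its question for all $2^{j-1}$ possible prefixes. Only one of these questions matters. To compensate in a game with $L$ stages, the scale of the contexts grows by $2^{\Theta(L)}$ per stage. This is possible while $L^2\lesssim\log T$. With many arms, all prefixes fit into one context as points on a circle, and no compensation is needed.

## 3 Preliminaries

**Notations.** We write $\log$ for $\log_2$ and $\|x\|_A=\sqrt{x^\top Ax}$. For a distribution $p$ on vectors, let $\mathbb I(p)=\mathbb E_{x\sim p}\,xx^\top$. Throughout, $d\ge2$, $T\ge d^3$ exceeds an absolute constant, $2\le K\le T$ and $1\le\Gamma\le T$. Set
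$$\Lambda=\ln T,\qquad\eta=\sqrt{d/T},\qquad s_1=s_2=d,\qquad s_{j+1}=\sqrt{s_j}\quad(j\ge2).$$
Let $J$ be the least $j\ge1$ with $s_{j+1}\le\Lambda$. Then $J\le2+\log\log d\le\Lambda$. Also $\sum_{j\le J}1/s_j\le1$, because either $J=1$ or every term is below $1/\Lambda$. Ties are broken by fixed measurable rules.

**Linear Contextual Bandits.** We use the adversarial model of [RYZ21]. The hidden vector satisfies $\|\theta\|\le1$. A *context* is a set of at most $K$ vectors (arms) in the unit ball of $\mathbb R^d$. The contexts $X_t\sim\mathcal D_t$ are independent, and the laws $\mathcal D_t$ are arbitrary, possibly point masses.

At step $t$, the learner picks a policy $\chi_t$, which maps each context to a distribution on it. It then sees $X_t$, plays $x_t\sim\chi_t(X_t)$, and observes $r_t$, which is $\langle x_t,\theta\rangle$ plus independent $1$-sub-Gaussian noise. The *gap* of an arm is
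$$g_\theta(X,x)=\max_{y\in X}\langle y-x,\theta\rangle\in[0,2].$$
The regret is $\mathbb E\sum_tg_\theta(X_t,x_t)$. A switch occurs at $t=1$ and whenever $\chi_t\ne\chi_{t-1}$. We count switches in expectation.

**Models for Foresight.** Let $\bar{\mathcal D}=\frac1T\sum_t\mathcal D_t$. The learner receives one of the following before step 1.

- A *$\Gamma$-forecast* is a distribution $\mu$ with $\bar{\mathcal D}\le\Gamma\mu$ as measures.
- A *known sequence* is a deterministic context sequence given in full. It provides a $1$-forecast.
- A *preview of size $n$* consists of the contexts of a deterministic sequence at $n$ independent uniform time steps. These are $n$ samples from a $1$-forecast.
- A *catalog* is a set of $N\le T$ vectors containing every arm that will appear.

## 4 Coarse Elimination by a Cascade of Gates

This section uses no foresight. It reduces the problem to one in which all gaps are small.

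A *regressor* stores the pairs $(x_s,r_s)$ handed to it, and maintains $V=I+\sum x_sx_s^\top$ and $\hat\theta=V^{-1}\sum r_sx_s$. It has an index $j\in[J]$ and a width function $w(x)=\alpha_j\|x\|_{V^{-1}}$, where
$$\alpha_1=3\sqrt{d\Lambda},\qquad\alpha_j=4\sqrt\Lambda\quad(j\ge2).$$
It also keeps a *snapshot* $(\bar V,\bar\theta,\bar w)$, initially equal to its current state. With *refresh ratio* $R$, the snapshot is overwritten whenever a new pair makes $\det V>R\det\bar V$. By Lemma 6(c), this happens at most $d\Lambda/\ln R$ times.

Give each regressor its own independent copy of the noise sequence. This does not change the law of the game. Call a regressor *shielded* if the times and vectors it receives do not depend on its own copy.

**Lemma 1.** *Suppose there are at most $2J$ regressors, at most two have index $1$, and all others are shielded. With probability $1-O(1/T)$, for every regressor, every $t$ and every $x\in X_t$,*
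$$|\langle x,\hat\theta-\theta\rangle|\le w(x)\qquad\text{and}\qquad|\langle x,\bar\theta-\theta\rangle|\le\bar w(x).$$

*Proof.* For index $1$, apply Lemma 6(a) with $\delta=1/T$. For a shielded regressor, condition on all randomness except its own noise. Its vectors and refresh times are then fixed. By Lemma 6(b) with $\gamma=\sqrt{8\Lambda}$, each inequality fails with probability at most $2T^{-4}$. There are at most $4JTK$ such inequalities. ∎

*Gate* $j\in[J]$ is a regressor with index $j$, refresh ratio $R\ge2$, and threshold $W_j=R\eta s_{j+1}$. Using its snapshot, define
$$\mathrm{Elim}_j(A)=\Big\{x\in A:\ \langle x,\bar\theta\rangle+\bar w(x)\ge\max_{y\in A}\big(\langle y,\bar\theta\rangle-\bar w(y)\big)\Big\}.$$

> **Algorithm 1: Gates$(X)$**
>
> 1. Set $A\leftarrow\mathrm{Elim}_1(X)$.
> 2. For $j=1,\dots,J$, let $y\in A$ maximize the snapshot width $\bar w$ of gate $j$.
>    - If $\bar w(y)>W_j/4$, play $y$, hand the outcome to gate $j$, and end the step. The step is *stopped*.
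>    - Otherwise set $A\leftarrow\mathrm{Elim}_j(A)$.
> 3. Return $A$. The step is *passed*.

Gate $j\ge2$ is shielded, since its vectors depend only on the contexts, the earlier gates and its own earlier vectors. Write $A_t$ for the set returned at a passed step, and let $W=W_J\le R\Lambda\eta$.

**Lemma 2.** *On the event of Lemma 1, each $A_t$ contains an optimal arm, and all its arms have gap at most $W$. The stopped steps have total gap $O(J\Lambda^2\sqrt{dT})$.*

*Proof.* An optimal arm $x^*$ survives each elimination, and any survivor $x$ has gap at most $2\bar w(x)+2\bar w(x^*)$. So all gaps in $A$ are at most $W_j$ once gate $j$ is passed. This proves the first claim.

By Lemma 6(c) and (d), the arms played at gate $j$ satisfy $\sum\bar w(y)^2\le2\alpha_j^2Rd\Lambda$. At gate $1$, the gap of $y$ is at most
$$4\bar w(y)\le16\,\bar w(y)^2/(R\eta d).$$
At gate $j\ge2$, it is at most
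$$W_{j-1}\le16\,\bar w(y)^2\,W_{j-1}/W_j^2=16\,\bar w(y)^2/(R\eta).$$
In both cases the sum is $O(d\Lambda^2/\eta)=O(\Lambda^2\sqrt{dT})$. ∎

Now take $R=\Lambda$, and at passed steps play an arm of $A_t$ chosen by any fixed rule. These steps cost at most $TW\le\Lambda^2\sqrt{dT}$. We obtain the following bound, which serves as the cap in our main result.

**Theorem 1.** *Without foresight, regret $O(\sqrt{dT}\log^3T)$ is achievable with $O(Jd\log T/\log\log T)$ switches.*

## 5 Predicting the Gaps with Few Updates

### 5.1 Building Experts from the Forecast

Consider the grid $\{0\}\cup\{\eta(4/3)^i:i=0,1,\dots\}$. For $\|\theta'\|\le1$, let $f_{\theta'}(X,x)$ be the largest grid point not exceeding $\min\{g_{\theta'}(X,x),W\}$. Then
$$\tfrac34g_\theta-\eta\le f_\theta\le g_\theta\qquad\text{whenever }g_\theta\le W.\tag{1}$$

Let $\varepsilon=1/(\Gamma R\Lambda)$. Draw $n=\lceil c_1d\Lambda/\varepsilon\rceil$ contexts from $\mu$, where $c_1$ is a large absolute constant. Call two functions $f_{\theta'}$ equivalent if they agree on every arm of every sampled context. The set $\mathcal H$ of *experts* contains one function from each class. Let $h^*$ be the expert equivalent to $f_\theta$.

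**Lemma 3.** *For $R\le T$, we have $\log|\mathcal H|=O(d\log(K\Gamma R\Lambda))$. With probability at least $1-1/T$,*
$$\mu\{X:h^*(X,\cdot)\ne f_\theta(X,\cdot)\}\le\varepsilon.$$

*Proof.* The function $f_{\theta'}(X,\cdot)$ is determined by which inequalities $\langle y-x,\theta'\rangle\ge v$ hold, where $x,y\in X$ and $v\le2$ is a positive grid point. For any $2n$ contexts, this gives $O(nK^2\Lambda)$ affine inequalities in $\theta'$. By Lemma 7(a), the number of patterns is at most
$$\Pi=\big(O(c_1K^2\Lambda^2/\varepsilon)\big)^d.$$
This bounds $|\mathcal H|$.

It also bounds the number of traces of the sets $\{X:f_{\theta'}(X,\cdot)\ne f_\theta(X,\cdot)\}$ on $2n$ contexts. The set belonging to $h^*$ misses the sample. By Lemma 7(b), its measure exceeds $\varepsilon$ with probability at most $2\Pi\,2^{-c_1d\Lambda/2}$. Since $K,\Gamma,R\le T$, this is at most $1/T$ for large $c_1$. ∎

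### 5.2 A Lazy Weighted Median

A *predictor* keeps a weight for each expert, initially $1$. Its prediction $\hat g(X,x)$ is a weighted median of the values $h(X,x)$, $h\in\mathcal H$. At each passed step, it receives a nonempty interval $I_t(x)$ for each $x\in A_t$. The loss of a function $f$ at that step is
$$\ell_t(f)=\max_{x\in A_t}\operatorname{dist}\big(f(X_t,x),I_t(x)\big).$$
The weights stay fixed during an *epoch*. The epoch ends once the loss of $\hat g$ within it reaches $1/\eta$. Every expert whose loss in that epoch is at least $1/(4\eta)$ then has its weight halved.

**Lemma 4.** *For any intervals and any $h\in\mathcal H$, the number $M$ of completed epochs satisfies*
$$M\le4\log|\mathcal H|+16\eta\sum_t\ell_t(h).$$
*If always $\ell_t(\hat g)\le2$, then $\sum_t\ell_t(\hat g)\le3(M+1)/\eta$.*

*Proof.* At each step, the experts with $\ell_t(h')\ge\ell_t(\hat g)$ hold at least half the weight. Indeed, at the arm attaining $\ell_t(\hat g)$, at least half the weight lies on each side of the median.

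Fix a completed epoch, and let $S\ge1/\eta$ be the loss of $\hat g$ in it. Summing over the epoch, put
$$Z(h')=\sum_t\ell_t(\hat g)\,\mathbf 1[\ell_t(h')\ge\ell_t(\hat g)].$$
Then $0\le Z\le S$, and the weighted mean of $Z$ is at least $S/2$. So the experts with $Z\ge S/4$ hold at least a third of the weight. They are all halved, and the total weight drops to at most $5/6$ of its value.

The expert $h$ is halved at most $4\eta\sum_t\ell_t(h)$ times. Hence $2^{-4\eta\sum_t\ell_t(h)}\le|\mathcal H|(5/6)^M$. Since $\log(6/5)>1/4$, the first claim follows. The second holds because each epoch contributes at most $1/\eta+2$. ∎

## 6 Combining the Pieces: the Algorithm with a Forecast

We add $J$ *layers*. Layer $j$ consists of a predictor $\hat g^j$ and a regressor with index $j$ and refresh ratio $T$.

The *current* state of the regressor supplies the predictor's intervals. For $x\in A_t$, let
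$$g^\pm(x)=\max_{y\in A_t}\big(\langle y,\hat\theta\rangle\pm w(y)\big)-\langle x,\hat\theta\rangle\pm w(x),\qquad I_t^j(x)=\big[\tfrac34g^-(x)-\eta,\ g^+(x)\big].$$
This interval is nonempty, as $g^+\ge\max\{g^-,0\}$.

The *snapshot* $\bar V$ of the regressor determines how the layer explores. Let $j'=\max\{j-1,1\}$ and $\nu_j=T/(ds_j)$. Let $p_t^j$ be a distribution on $A_t$ maximizing
$$-\,\mathbb E_{x\sim p}\,\hat g^{j'}(X_t,x)+s_j\eta\ln\det\big(\bar V+\nu_j\mathbb I(p)\big).\tag{2}$$

> **Algorithm 2: ForecastLinBandit**
>
> Build $\mathcal H$ as in Section 5.1. At each step $t$, run Gates$(X_t)$. If the step is passed:
>
> 1. Compute $I_t^j$ and $p_t^j$ for all $j\in[J]$.
> 2. Choose at most one layer, taking layer $j$ with probability $1/s_j$.
> 3. If layer $j$ is chosen, play $x_t\sim p_t^j$ and hand the outcome to its regressor. If none is chosen, play a minimizer of $\hat g^J(X_t,\cdot)$ over $A_t$ and discard the reward.
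> 4. For each $j$, give the intervals $I^j_t$ to predictor $j$.

**Theorem 2.** *Let $2\le R\le T$. Given $O(d\Gamma R\log^2T)$ samples from a $\Gamma$-forecast, Algorithm 2 has regret $O(\sqrt{dT}\log^3T)$, and its number of switches is*
$$O\Big(Jd\Big(\frac{\log T}{\log R}+\log(K\Gamma R\log T)\Big)\Big).$$
*For $R=2^{\sqrt{\log T}}$, this is $O\big(Jd(\sqrt{\log T}+\log(K\Gamma))\big)$.*

*Proof.* We proceed in four steps. At a passed step we write $g(x)=g_\theta(X_t,x)$, and we often omit $t$ and $X_t$.

**Step I: Counting the Switches.** No layer affects a gate or an earlier layer. The vectors given to layer $j\ge2$ are determined by the contexts, the learner's coins, the gates, predictor $j-1$, and the layer's own earlier vectors. So all regressors of index at least $2$ are shielded. Let $E$ be the intersection of the events in Lemmas 1 and 3. Then $\Pr[E^c]=O(1/T)$, so $E^c$ contributes $O(1)$ to both the regret and the number of switches.

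On $E$ we have $g^-\le g\le g^+$. By Lemma 2 and (1), the interval $I_t^j(x)$ therefore contains both $g(x)$ and $f_\theta(X_t,x)$. Let $\ell^j_t$ be the loss in layer $j$. It follows that
$$\ell^j_t(\hat g^j)\le2\qquad\text{and}\qquad\ell_t^j(h^*)\le W\cdot\mathbf 1[h^*(X_t,\cdot)\ne f_\theta(X_t,\cdot)].$$
The sample from $\mu$ is independent of the contexts, and $\bar{\mathcal D}\le\Gamma\mu$. Hence
$$\mathbb E\Big[\mathbf 1_E\sum_t\ell^j_t(h^*)\Big]\le WT\Gamma\varepsilon\le\eta T.$$
Since $\eta^2T=d$, Lemmas 3 and 4 bound the number $M_j$ of epochs completed by predictor $j$:
$$\mathbb E[\mathbf 1_EM_j]=O(d\log(K\Gamma R\Lambda)).\tag{3}$$

The policy is determined by the snapshots and the experts' weights. The gates refresh at most $Jd\Lambda/\ln R$ times in total, and the layers at most $Jd$ times. Together with (3), this proves the bound on switches.

For the remaining steps, define the average of a nonnegative sequence by
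$$\operatorname{av}(Z)=\frac1T\,\mathbb E\Big[\mathbf 1_E\sum_{t\text{ passed}}Z_t\Big].$$
The bound in (3) is $O(d\Lambda)$, so Lemma 4 also gives
$$\operatorname{av}\big(\ell^j(\hat g^j)\big)=O(\Lambda\eta).\tag{4}$$

**Step II: Analyzing the Design.** Fix a passed step and a layer $j$ with current matrix $V$. Write $p=p_t^j$, $\hat g=\hat g^{j'}$, and
$$H=\bar V+\nu_j\mathbb I(p),\qquad\kappa=\kappa^j_t=\Lambda+\nu_j\operatorname{tr}(V^{-1}\mathbb I(p)).$$
Apply $y/(1+y)\le\ln(1+y)\le y$ to eigenvalues, and use $\bar V\preceq V$ and $\det V\le T\det\bar V$. This gives
$$\nu_j\operatorname{tr}(H^{-1}\mathbb I(p))\le\ln\frac{\det H}{\det\bar V}\le\ln\frac{\det(V+\nu_j\mathbb I(p))}{\det V}+\Lambda\le\kappa.$$
At $p$, the derivative of (2) toward any point mass is nonpositive. Since $s_j\eta\nu_j=1/\eta$, every $x\in A_t$ satisfies
$$\mathbb E_p\,\hat g+\eta^{-1}\|x\|_{H^{-1}}^2\le\hat g(x)+s_j\eta\kappa.$$
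Also $H\preceq V+\nu_j\mathbb I(p)\preceq\kappa V$, and $\hat g\ge0$. We conclude that
$$\mathbb E_p\,\hat g\le\min_{x\in A_t}\hat g(x)+s_j\eta\kappa,\qquad\|x\|^2_{V^{-1}}\le\eta\kappa\big(\hat g(x)+s_j\eta\kappa\big).\tag{5}$$

At a passed step, layer $j$ receives a draw from $p$ with probability $1/s_j$. By Lemma 6(c),
$$\mathbb E\sum_{t\text{ passed}}\operatorname{tr}(V^{-1}\mathbb I(p))\le2s_jd\Lambda.$$
Therefore
$$\operatorname{av}(\kappa^j)\le3\Lambda.\tag{6}$$

**Step III: Bounding the Prediction Errors.** Define
$$\xi^j_t=\max_{x\in A_t}\big(|\hat g^j(x)-g(x)|-\tfrac12g(x)\big)_+.$$
On $A_t$, this definition gives
$$\hat g^j\le\tfrac32g+\xi^j\qquad\text{and}\qquad g\le2\hat g^j+2\xi^j.\tag{7}$$
We will show that
$$\operatorname{av}(\xi^j)=O(s_{j+1}\Lambda^2\eta)\qquad\text{uniformly in }j.\tag{8}$$

By (5) and (7), the width of layer $j$ satisfies
$$w(x)^2\le\alpha_j^2\eta\kappa\big(\tfrac32g(x)+\xi^{j'}+s_j\eta\kappa\big).$$
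Take square roots term by term, and apply AM–GM to the first term. We get
$$w(x)\le\tfrac18g(x)+\omega,\qquad\text{where}\quad\omega=3\alpha_j^2\eta\kappa+\alpha_j\sqrt{\eta\kappa\xi^{j'}}+\alpha_j\sqrt{s_j}\,\eta\kappa.$$

Work on $E$, and let $y\in A_t$ maximize $\langle y,\hat\theta\rangle+w(y)$. Then $g(y)\le2w(y)$, so $w(y)\le4\omega/3$. Hence
$$g^+(x)-g^-(x)\le2w(x)+2w(y)\le\tfrac14g(x)+5\omega.$$
Since $g^-\le g$, the interval $I^j_t(x)$ has length at most $\frac12g(x)+5\omega+\eta$. It contains $g(x)$, so
$$\xi^j\le\ell^j(\hat g^j)+5\omega+\eta.$$
Averaging, and using (4), (6) and Cauchy–Schwarz,
$$\operatorname{av}(\xi^j)=O\Big(\alpha_j^2\Lambda\eta+\alpha_j\sqrt{s_j}\,\Lambda\eta+\alpha_j\sqrt{\Lambda\eta\operatorname{av}(\xi^{j'})}\Big).$$

For every $j$, including $j=1$, we have $s_{j'+1}=s_j$, $\alpha_j^2=O(s_{j+1}\Lambda)$, and $\alpha_j\sqrt{s_j}=O(s_{j+1}\sqrt\Lambda)$. So the finite numbers $\beta_j=\operatorname{av}(\xi^j)/(s_{j+1}\Lambda^2\eta)$ satisfy
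$$\beta_j\le c_2\big(1+\sqrt{\beta_{j'}}\big)$$
for an absolute constant $c_2\ge1$. For $j=j'=1$, this forces $\beta_1\le4c_2^2$. By induction, $\beta_j\le4c_2^2$ for all $j$, which is (8).

**Step IV: Summing the Regret.** On $E$, the set $A_t$ contains an arm of gap $0$. So $\min_{A_t}\hat g^j\le\xi^j$ by (7). By (5) and (7), an arm drawn from $p^j_t$ has mean gap at most $4\xi^{j'}+2s_j\eta\kappa^j$. The minimizer of $\hat g^J$ has gap at most $4\xi^J$. By (6) and (8), the passed steps contribute at most
$$T\sum_{j=1}^J\frac{4\operatorname{av}(\xi^{j'})+2s_j\eta\operatorname{av}(\kappa^j)}{s_j}+4T\operatorname{av}(\xi^J)=O\big((J+s_{J+1})\Lambda^2\eta T\big).$$
This is $O(\Lambda^3\sqrt{dT})$. Lemma 2 covers the stopped steps. ∎

**Corollary 1.** *Given a catalog of $N$ vectors and no forecast, regret $O(\sqrt{dT}\log^3T)$ is achievable with $O(Jd\log(N\log T))$ switches.*

*Proof.* Take $R=T$, and let $\mathcal H$ consist of all functions $f_{\theta'}$, restricted to subsets of the catalog. They are determined by $O(N^2\Lambda)$ affine inequalities, so $\log|\mathcal H|=O(d\log(N\Lambda))$ by Lemma 7(a). The expert $h^*=f_\theta$ has zero loss on the event of Lemma 1. The rest of the proof of Theorem 2 is unchanged. ∎

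## 7 Lower Bounds with Foresight

**Theorem 3.** *Let $C\ge1$ and $\Phi=\log T/\log(C\log T)$. In each model below, a learner with regret at most $C\sqrt{dT}$ on every instance makes at least $\frac d{48}\lfloor B/250\rfloor$ switches on some instance.*

- *(a) Known sequence, two arms: $B=\min\{\sqrt{\log T},\Phi\}$.*
- *(b) Known sequence, $K$ arms: $B=\min\{\log K,\Phi\}$.*
- *(c) $\Gamma$-forecast, two arms: $B=\min\{\log\Gamma,\Phi\}$.*
- *(d) Preview of size $n\ge1$, two arms: $B=\log T/\log(Cn\log T)$.*
- *(e) Catalog of $N\ge d$ vectors, two arms: $B=\min\{\log(N/d),\Phi\}$.*

Before the proof, we record the characterization that follows from it.

**Corollary 2.** *Up to a factor $O(J)$, the least number of switches that achieves regret $\sqrt{dT}\log^4T$ is $d\min\{F,\ \log T/\log\log T\}$, where:*

- *$F=\sqrt{\log T}+\log K$ for a known sequence;*
- *$F=\sqrt{\log T}+\log(K\Gamma)$ for a $\Gamma$-forecast;*
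- *$F=\sqrt{\log T}+\log T/\log n$ for two arms and a preview of size $n\ge(d\log T)^3$;*
- *$F=\log N$ for a catalog of $N\ge d^2\log T$ vectors.*

*Proof.* The upper bounds come from Theorems 1 and 2 and Corollary 1. For a preview, use the largest $R\le2^{\sqrt{\log T}}$ that $n$ samples allow. It satisfies $\log R=\Theta(\min\{\sqrt{\log T},\log n\})$.

For the lower bounds, take $C=\log^4T$ in Theorem 3. Parts (a) and (b) also apply to forecasts and previews, since a known sequence provides both. A maximum of at most three terms is within a factor $3$ of their sum. ∎

### 7.1 Stages and a Switch–Regret Inequality

**Parameters.** Let $L=\lfloor B/250\rfloor$. We may assume $L\ge1$. Set $q=2^{-L}$ in case (a), $q=1/(4n)$ in case (d), and $q=1$ otherwise. Let $\rho=1000CL/q$. In each case, the choice of $L$ gives $18L\log\rho\le\log T$.

**Stages.** There are $D=\lfloor d/2\rfloor\ge d/3$ consecutive blocks of time. Each block has $L$ stages of $m=\lfloor T/(DL)\rfloor$ steps. Any remaining steps come last and show the context $\{0\}$. A block has length $\tau=Lm\ge T/(2D)$.

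Put $a=1/\sqrt d$ and $G=80C\sqrt\tau$. Since $a\sqrt\tau\ge\sqrt T/d\ge T^{1/6}\ge\rho^{3L}$, we have
$$a\sqrt\tau\ge\rho^{2L+1},\qquad m\ge1/q,\qquad C\sqrt{dT}\le\sqrt6\,CD\sqrt\tau\le DG/32.\tag{9}$$

**Instances.** The instances are indexed by $u\in\{\pm1\}^{D\times L}$. Each has deterministic contexts and standard Gaussian noise. During block $b$, all arms lie in the $b$-th pair of coordinates. That pair of coordinates of $\theta$ depends only on the row $u_b$. For a sign sequence $v$, let $\psi(v)=\sum_iv_i\rho^{-i}$, so that $|\psi(v)|\le1/999$. Let $\mathrm{Reg}_b(u)$ be the learner's regret during block $b$.

**Lemma 5.** *Suppose the information given before step 1 does not depend on $u$. Suppose also that the following hold whenever $u'$ is $u$ with entry $(b,j)$ flipped.*

1. *The two instances show the same contexts through the end of stage $(b,j)$.*
2. *For any single policy used throughout that stage, its stage regrets under $u$ and $u'$ sum to at least $2G$.*
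3. *The laws $P_u,P_{u'}$ of the history before that stage satisfy $\mathrm{KL}(P_u\|P_{u'})\le\frac12+\mathrm{Reg}_b(u)/G$.*

*Then the number of switches $\overline M$ and the regret $\overline{\mathrm{Reg}}$, both averaged over uniform $u$, satisfy*
$$\overline M+2L\,\overline{\mathrm{Reg}}/G\ge DL/4.\tag{10}$$

*Proof.* We include the learner's coins in the history. Fix a stage $(b,j)$, and let $\chi$ be the policy at its first step. Let $E_u$ be the event that keeping $\chi$ for the whole stage would cost at least $G$ under $u$. By condition 2, at least one of $E_u$ and $E_{u'}$ occurs. Pinsker's inequality and $\sqrt y\le\frac14+y$ give
$$P_u(E_u)+P_{u'}(E_{u'})\ge1-\sqrt{\mathrm{KL}/2}\ge\frac12-\frac{\mathrm{Reg}_b(u)}{2G}.$$
Average over $u$ and sum over the stages. The total of the averaged probabilities $P_u(E_u)$ is then at least $DL/4-L\,\overline{\mathrm{Reg}}/(4G)$.

On $E_u$, the learner either switches inside the stage or pays at least $G$ there. So the same total is at most $\overline M+\overline{\mathrm{Reg}}/G$. Comparing the two bounds proves (10). ∎

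By (9), the regret term in (10) is at most $DL/16$. Thus (10) implies $\overline M\ge DL/16\ge dL/48$, and it does so even with $DL/8$ on its right side. It remains to construct the instances.

### 7.2 Two Arms: Proof of Parts (a), (c), (d) and (e)

Let the $b$-th pair of coordinates of $\theta$ be $a(\psi(u_b),1)$, so that $\|\theta\|\le1$. For $v\in\{\pm1\}^{j-1}$, define a context in these coordinates by
$$Y_{b,j,v}=\{\pm z_j(1,-\psi(v))\},\qquad z_j=\frac{\rho^{j+1}}{2a\sqrt\tau}.$$
By (9), its arms lie in the unit ball. Stage $(b,j)$ shows only contexts of this form. Call $Y_{b,j,v}$ *relevant* if $v=(u_{b,1},\dots,u_{b,j-1})$. In every construction below, at least $qm$ steps of each stage show the relevant context.

**Condition 2.** In the relevant context, the arm with the plus sign has mean $az_j\sum_{i\ge j}u_{b,i}\rho^{-i}$. This has sign $u_{b,j}$ and magnitude at least $az_j\rho^{-j}/2$. So $u$ and $u'$ have opposite optimal arms, and both gaps are at least $\rho/(2\sqrt\tau)$. The two stage regrets of any policy sum to at least
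$$qm\cdot\frac{\rho}{2\sqrt\tau}=500C\sqrt\tau\ge2G.\tag{11}$$

**Condition 3.** Flipping $u_{b,j}$ does not affect the rewards in earlier blocks. In a stage $i<j$ of block $b$, it changes each mean reward by $2az_i\rho^{-j}\le1/\sqrt\tau$. By the chain rule, $\mathrm{KL}\le\tau\cdot\frac1{2\tau}=\frac12$.

**Part (a).** Stage $(b,j)$ cycles through all $2^{j-1}$ choices of $v$. The sequence does not depend on $u$, so it can be given to the learner, and condition 1 holds. Since $m\ge2^L$, each $v$ appears at least $m/2^j\ge qm$ times. Lemma 5 applies.

**Parts (c) and (e).** Every stage shows only its relevant context, so condition 1 holds. Let $\mu$ be the average of $\bar{\mathcal D}$ over uniform $u$. Each $Y_{b,j,v}$ is relevant with probability $2^{1-j}$. So every instance satisfies $\bar{\mathcal D}\le2^L\mu\le\Gamma\mu$, and $\mu$ is a common forecast for (c). For (e), all instances together use at most $d2^L\le N$ vectors, which form a common catalog. Lemma 5 applies in both cases.

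**Part (d).** Draw $2n$ independent uniform sign arrays $u^1,\dots,u^{2n}$. Assign the steps of each stage cyclically to the indices $1,\dots,2n$. A step with index $i$ shows the context that is relevant for $u^i$. Each index receives at least $m/(4n)=qm$ steps. Build $\theta$ from $u=u^{i^*}$, where $i^*$ is an independent uniform index.

With probability at least $1/2$, no previewed step has index $i^*$. On this event, condition on $i^*$, the previewed positions, and all arrays other than $u$. Then $u$ is still uniform, the preview does not depend on it, and condition 1 holds. So (10) holds conditionally. Its left side is nonnegative, so it holds unconditionally with $DL/8$ on the right.

### 7.3 Many Arms: Proof of Part (b)

Write $\mathbf e(\varphi)=(\cos\varphi,\sin\varphi)$. Let the $b$-th pair of coordinates of $\theta$ be $a\,\mathbf e(\psi(u_b))$. Every step of stage $(b,j)$ shows the context
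$$\big\{z_j\,\mathbf e(\psi(v)):v\in\{\pm1\}^L\big\},\qquad\text{where now}\quad z_j=\frac{\rho^{2j+1}}{a\sqrt\tau}\le1.$$
It has $2^L\le K$ arms. The sequence does not depend on $u$, so it can be given to the learner, and condition 1 holds.

Fix $(b,j)$. Write $\psi=\psi(u_b)$, $\psi'=\psi(u'_b)$ and $\delta=\rho^{-j}$, so that $|\psi-\psi'|=2\delta$. Under $u$, an arm with angle $\varphi$ in stage $(b,i)$ has gap
$$\Delta=az_i\big(1-\cos(\varphi-\psi)\big)\ge az_i(\varphi-\psi)^2/3.$$

**Condition 2.** We have $(\varphi-\psi)^2+(\varphi-\psi')^2\ge2\delta^2$. So in stage $(b,j)$, the two gaps of any arm sum to at least $\frac23az_j\delta^2\ge\rho/(2\sqrt\tau)$. Thus (11) holds with $q=1$.

**Condition 3.** Here some arms carry much information about $u_{b,j}$, but playing them costs regret. In a stage $i<j$ of block $b$, the two means of an arm differ by at most $2az_i\delta(|\varphi-\psi|+2\delta)$. Also $az_i\delta^2\le1/(\rho\sqrt\tau)$. One play therefore contributes at most
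$$4a^2z_i^2\delta^2(\varphi-\psi)^2+16a^2z_i^2\delta^4\le\frac{12\Delta}{\rho\sqrt\tau}+\frac{16}{\rho^2\tau}$$
to the divergence. Earlier blocks contribute nothing. By the chain rule and $\rho\ge1000C$,
$$\mathrm{KL}(P_u\|P_{u'})\le\frac{12\,\mathrm{Reg}_b(u)}{\rho\sqrt\tau}+\frac{16}{\rho^2}\le\frac{\mathrm{Reg}_b(u)}G+\frac12.$$
Lemma 5 applies, which completes the proof of Theorem 3. ∎

## Appendix A: Technical Lemmas

**Lemma 6 (Ridge regression).** *Consider a regressor that receives at most $T$ vectors from the unit ball. Assume $\|\theta\|\le1$ and independent $1$-sub-Gaussian noise.*

*(a) [APS11, Theorem 2] The vectors may be chosen adaptively. With probability at least $1-\delta$, at all times and for all $x$,*
$$|\langle x,\hat\theta-\theta\rangle|\le\Big(1+\sqrt{\ln\det V+2\ln(1/\delta)}\Big)\|x\|_{V^{-1}}.$$

*(b) [RYZ21, Appendix B.2] If the vectors and $x$ are fixed, then for every $\gamma>0$,*
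$$\Pr\big[|\langle x,\hat\theta-\theta\rangle|>(1+\gamma)\|x\|_{V^{-1}}\big]\le2e^{-\gamma^2/2}.$$

*(c) [APS11, Lemmas 10 and 11] Let $V_s$ be the matrix just before $x_s$ is added, and let $V$ be the final matrix. Then*
$$\sum_s\|x_s\|_{V_s^{-1}}^2\le2\ln\det V\le2d\ln(1+T/d)\le2d\Lambda.$$

*(d) [APS11, Lemma 12] If $V\succeq\bar V\succ0$, then $\|x\|^2_{\bar V^{-1}}\le\frac{\det V}{\det\bar V}\|x\|^2_{V^{-1}}$.*

**Lemma 7 (Patterns and nets).**

*(a) ([Dud78] and the Sauer–Shelah lemma.) As $\theta'$ ranges over $\mathbb R^d$, any $k$ inequalities $\langle y_i,\theta'\rangle\ge v_i$ take at most $\sum_{i\le d}\binom ki\le(k+1)^d$ truth patterns. If $k\ge d$, the sum is at most $(ek/d)^d$.*

*(b) [BEHW89, Appendix A2] Let $n\ge8/\varepsilon$, and suppose a well-behaved (for example, semialgebraic) class of sets has at most $\Pi$ traces on any $2n$ points. Draw $n$ independent points from $\mu$. The probability that some set of the class has $\mu$-measure greater than $\varepsilon$ and contains none of these points is at most $2\Pi\,2^{-\varepsilon n/2}$.*
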